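\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\M}{\mathcal{M}_1}
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Ex}{\operatorname{Ex}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title{Compensated Chebyshev Constants and Quadratic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Horv\'ath proposed to compute the minimal energy under infinitely many linear constraints as a double limit of Chebyshev constants, assuming Frostman's maximum principle. We show that this formula fails for the logarithmic kernel with one constraint. We repair it by doubling the potential and subtracting the discrete energy of the nodes. The new formula needs no maximum principle and allows arbitrary continuous constraints: for a regular kernel, it holds for all programs exactly when the kernel is conditionally positive definite. A minimax formula with a single limit covers every lower semicontinuous kernel. For bounded, Riesz and logarithmic kernels we prove error bounds that do not depend on the number of constraints. For the kernel $|x-y|^{-s}$ on a convex body in $\mathbb{R}^d$ and $\alpha$-H\"older Slater constraints, $s+\alpha<d$, the error with $m$ nodes has the sharp order $m^{-\alpha/(s+\alpha)}$.
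\end{abstract}
\maketitle

\section{Introduction}

The minimal energy $w$ of a compact set has two classical discretizations. The transfinite diameter equals $w$ for every lower semicontinuous kernel, see Choquet \cite{ch} and Farkas and Nagy \cite{fana}. The Chebyshev constant is the value of a max-min problem, cf. \cite{o}, \cite{fare}. It equals $w$ under Frostman's maximum principle, and for continuous kernels equality on all compact sets forces this principle \cite{fana}.

Minimizing the energy over a set $\R$ of probability measures defined by linear constraints is an infinite quadratic program. Cutting plane methods, cf. \cite{w}, \cite{cw}, replace $\R$ by sets $\R_n$ with finitely many constraints, but the unknown remains a measure. To reach finite problems, Horv\'ath \cite{ho} combined these methods with a Chebyshev constant for sets of measures. Her main theorem \cite[Theorem 4]{ho} (we follow the arXiv version) asserts that
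\begin{equation}\label{old}
w(\R)=\lim_{n\to\infty}w(\R_n)=\lim_{n\to\infty}\lim_{m\to\infty}\ \sup_{\substack{\mu\in\R_n\\ \#\supp\mu\le m}}\ \inf_{\nu\in\Ex\R_n}\iint k\,d\mu\, d\nu .
\end{equation}
It assumes the maximum principle, equality constraints given by positive and nowhere locally constant functions, and either a kernel that is infinite on the diagonal or a Descartes system of constraints. The extreme points of $\R_n$ have finite support, so the right-hand side involves only finite problems.

The second equality in \eqref{old} turns out to be false under these hypotheses (Section 3.1). Our aim is a reduction of the same kind which is correct, applies to more kernels and constraints, and has error bounds. The main tool is the \emph{compensated Chebyshev constant}
$$\sup_{x_1,\dots,x_m}\ \min_{\nu\in\Ex\R_n}\Big(\frac2m\sum_{i}\int k(x_i,y)\,d\nu(y)-\frac1{m(m-1)}\sum_{i\ne j}k(x_i,x_j)\Big),$$
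whose nodes have equal weights and need not satisfy any constraint. For a regular kernel, its double limit is $w(\R)$ for every program if and only if the kernel is conditionally positive definite (Theorem \ref{main}). This class contains the classical kernels with the maximum principle, and also kernels without it, such as the Riesz kernels with $0<s<d-2$. Regularity cannot be omitted, but the same theorem gives two single-limit formulas which do not need it. One is monotone and covers all kernels allowed in \eqref{old}; the other holds for every kernel. Theorems \ref{disc}, \ref{rate} and \ref{sharp} give the rates of convergence.

The single-limit formulas adapt known arguments. If $\R$ is a single measure, the monotone one is a dual form of the mean field limit in multi-marginal transport. That limit was found by Cotar, Friesecke and Pass \cite{cfp} and characterized through convexity by Petrache \cite{pe}; for moment relaxations of transport problems see \cite{acel}. For Riesz energies, a correction term of order $m^{s/d-1}$ is known under assumptions on the density of the limit measure \cite{ps}, \cite{cp}. Our bounds make assumptions only on the data of the program. To our knowledge the counterexample, the compensated formula and its error bounds are new.

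Section 2 fixes the notation. Section 3 contains the counterexample and studies the discrete quantities for a fixed set of constraints. Section 4 combines them with cutting planes and proves the main theorem and the rates. The Appendix lists admissible kernels and shows by examples that the hypotheses are needed.

\section{Definitions and Notation}

Throughout, $X$ is a compact metrizable space, and a kernel is a symmetric lower semicontinuous (l.s.c.) function $k:X\times X\to[0,\infty]$. The set $\M$ of probability measures on $X$ carries the $w^*$-topology. We write $\mu(f)=\int f\,d\mu$ and
$$U^\mu(y)=\int k(x,y)\,d\mu(x),\qquad E(\mu,\nu)=\nu(U^\mu),\qquad E(\mu)=E(\mu,\mu),$$
and $w(\R)=\inf_{\mu\in\R}E(\mu)$. A subscript, as in $E_h$ or $w_h$, indicates another kernel $h$. Since $k$ is an increasing limit of finite continuous kernels, potentials are l.s.c. and $E(\mu,\nu)$ is jointly l.s.c. Hence $\mu\mapsto\min_{\nu\in\R}E(\mu,\nu)$ is l.s.c. when $\R$ is compact.

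The kernel satisfies the \emph{maximum principle} if $\sup_XU^\mu=\sup_{\supp\mu}U^\mu$ for all $\mu\in\M$. It is \emph{regular} if $U^\mu$ is finite and continuous on $X$ whenever its restriction to $\supp\mu$ is, cf. \cite{fu}. It is \emph{conditionally positive definite} (c.p.d.) if
\begin{equation}\label{cpd}
2E(\mu,\nu)\le E(\mu)+E(\nu)\qquad(\mu,\nu\in\M),
\end{equation}
that is, if $E$ is convex on $\M$. It is \emph{strictly} c.p.d. if moreover \eqref{cpd} is strict for distinct measures of finite energy.

Constraints are given by a compact set $\F\subset C(X)$. Put
$$\R(\F)=\{\mu\in\M:\mu(\varphi)\ge0\ \ \forall\varphi\in\F\},\qquad v_\F(\mu)=\max_{\varphi\in\F\cup\{0\}}\big(-\mu(\varphi)\big).$$
Thus $v_\F$ measures the violation of the constraints. We always assume $\R(\F)\neq\emptyset$. Let $\cone\F$ be the set of finite nonnegative combinations of elements of $\F$, including $0$.

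We use two standard results. The first is the minimax theorem \cite[Theorem 5.2]{fare}: if $K$ is compact and convex, $B$ is convex, and $F:K\times B\to(-\infty,\infty]$ is l.s.c. and convex in the first variable and concave in the second, then $\min_K\sup_BF=\sup_B\min_KF$. For a c.p.d. kernel it gives
\begin{equation}\label{dual}
w(\R(\F))=\sup_{f\in\cone\F}\ \min_{\mu\in\M}\big(E(\mu)-2\mu(f)\big).
\end{equation}
The second is Karr's theorem \cite[Theorem 2.1]{k}: an extreme point of the set of probability measures with $p$ prescribed integrals of continuous functions has at most $p+1$ points in its support. The same is then true of the elements of $\Ex\R(\F)$, the set of extreme points, if $\F$ spans a space of dimension $p$. Note that $\min_{\nu\in\R(\F)}E(\mu,\nu)$ is attained on $\Ex\R(\F)$, because the minimizers form a closed face.

For $m\ge2$ the discrete energy of $\nu_1,\dots,\nu_m\in\M$ is
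$$e(\nu_1,\dots,\nu_m)=\frac1{m(m-1)}\sum_{i\ne j}E(\nu_i,\nu_j).$$
For $\x=(x_1,\dots,x_m)\in X^m$ let $e(\x)=e(\delta_{x_1},\dots,\delta_{x_m})$ and $\mu_\x=\frac1m\sum_i\delta_{x_i}$. The following lemma is Choquet's argument, cf. \cite[Proposition 5]{fana}.

\begin{lemma}\label{lsc}
Let $\bar\nu=\frac1m\sum_i\nu_i$. For every bounded kernel $h\le k$,
\begin{equation}\label{diag}
e(\nu_1,\dots,\nu_m)\ge E_h(\bar\nu)-\frac{\sup h}{m}.
\end{equation}
If $m\to\infty$ and $\bar\nu\to\mu$ along a sequence of tuples, then $\liminf e(\nu_1,\dots,\nu_m)\ge E(\mu)$.
\end{lemma}

\begin{proof}
The diagonal terms of $E_h(\bar\nu)$ contribute at most $\sup h/m$, and the others at most $e(\nu_1,\dots,\nu_m)$. For the second claim, pass to the limit with $h$ continuous and then let $h\uparrow k$.
\end{proof}

\section{Energy-type Expressions}

We first examine what the maximum principle does and does not give in the presence of constraints. Then we introduce the discrete quantities.

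\subsection{Energy under Constraints}

For continuous kernels the next lemma is due to Ninomiya \cite{ni}. We adapt his variational idea to l.s.c. kernels.

\begin{lemma}\label{frost}
A kernel satisfying the maximum principle is c.p.d.
\end{lemma}

\begin{proof}
Let $h\le k$ be a finite continuous kernel. It suffices to show that $G(\mu,\nu)=E(\mu)+E(\nu)-2E_h(\mu,\nu)$ is nonnegative on $\M\times\M$. We may assume $G\not\equiv\infty$. Let $(\mu,\nu)$ minimize this l.s.c. function, and put $a=E(\mu)-E_h(\mu,\nu)$ and $b=E(\nu)-E_h(\mu,\nu)$.

For a Borel set $B$ with $\mu(B)>0$ let $\lambda=\mu|_B/\mu(B)$. Differentiating $G((1-t)\mu+t\lambda,\nu)$ at $t=0$ gives $\lambda(U^\mu-U_h^\nu)\ge a$. Thus $U^\mu-U_h^\nu\ge a$ holds $\mu$-a.e. The $\mu$-integral of this function is $a$, so equality holds $\mu$-a.e. By lower semicontinuity $U^\mu\le a+U_h^\nu$ on $\supp\mu$.

The maximum principle now shows that $U^\mu$ is bounded and $\sup U^\mu\le a+\sup U^\nu$. Likewise $U^\nu$ is bounded and $\sup U^\nu\le b+\sup U^\mu$. Hence $G(\mu,\nu)=a+b\ge0$.
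\end{proof}

However, the maximum principle does not make the Chebyshev constant equal to the constrained energy.

\medskip
\noindent{\bf Example.}
Let $X=[0,1]$, $k(x,y)=\log\frac1{|x-y|}$ and
$$\R=\Big\{\mu\in\M:\int(1+x)\,d\mu(x)=1+\tfrac1{100}\Big\}.$$
The kernel satisfies the maximum principle and is infinite on the diagonal. The function $1+x$ is positive and nowhere locally constant. So all hypotheses of \cite[Theorem 4]{ho} hold, and $\R_n=\R$ for every $n$.

The semicircle law $\rho$ on $[-2,2]$ satisfies $\int\log|t-u|\,d\rho(u)\le\frac{t^2}4-\frac12$ for real $t$, with equality on $[-2,2]$, cf. \cite[Section IV.5]{st}. For $0<b\le\frac14$ let $\sigma_b$ be the image of $\rho$ under $u\mapsto bu^2$. It has mean $b$, and substituting $y=bt^2$ we get
\begin{equation}\label{mp}
U^{\sigma_b}(y)\ge\log\frac1b+1-\frac y{2b},\qquad\text{with equality on }\supp\sigma_b=[0,4b].
\end{equation}
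Hence $w(\R)\le E(\sigma_{1/100})=\log100+\frac12<5.11$.

On the other hand, $\mu_0=\frac{198}{199}\sigma_{1/200}+\frac1{199}\delta_1$ belongs to $\R$. By \eqref{mp} and $k\ge0$,
$$\min_{\nu\in\R}E(\mu_0,\nu)\ge\tfrac{198}{199}\log200>5.27 .$$
Take a fine partition of $[0,1]$ and move the mass of $\mu_0$ in each interval to its barycenter. This approximates $\mu_0$ by finitely supported members of $\R$. By lower semicontinuity, the right-hand side of \eqref{old} exceeds $5.27$, so \eqref{old} fails.

The step of \cite{ho} that breaks down is Lemma 10. It would make the potential of the optimal measure constant almost everywhere with respect to that measure. By \eqref{mp} and \eqref{cpd} the measure $\sigma_{1/100}$ is optimal here, and its potential on its support contains a Lagrange multiplier term $-50y$.

\medskip
We shall need to approximate a measure by measures with continuous potentials while keeping finitely many integrals exactly.

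\begin{lemma}\label{approx}
Let $k$ be regular, $\F$ finite, $\sigma\in\R(\F)$, $E(\sigma)<\infty$ and $0<\varepsilon<1$. Then there is $\tau\in\R(\F)$ such that $\tau\le(1+\varepsilon)\sigma$ and $U^\tau\in C(X)$.
\end{lemma}

\begin{proof}
By Lusin's theorem there are compact sets $K_j$ with $\sigma(K_j)\to1$ such that $U^\sigma|_{K_j}$ is finite and continuous. Let $u_1,\dots,u_p\in C(X)$ be an orthonormal basis of the span of $\F\cup\{1\}$ in $L^2(\sigma)$. The matrices $(\int_{K_j}u_iu_l\,d\sigma)_{i,l}$ tend to the identity. So for large $j$ there are linear combinations $g_j$ of $u_1,\dots,u_p$ with
$$\int_{K_j}g_ju_i\,d\sigma=\int_{X\setminus K_j}u_i\,d\sigma\quad(i=1,\dots,p),\qquad\|g_j\|_\infty\to0.$$
Fix $j$ with $\|g_j\|_\infty\le\varepsilon$ and put $\tau=(1+g_j)\sigma|_{K_j}$. Then $0\le\tau\le(1+\varepsilon)\sigma$, and $\tau$ and $\sigma$ agree on $\F\cup\{1\}$.

The potentials of $\tau$ and of $(1+\varepsilon)\sigma-\tau$ are l.s.c., and their sum is finite and continuous on $K_j$. Hence both are continuous on $K_j\supset\supp\tau$, and regularity gives $U^\tau\in C(X)$.
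\end{proof}

\subsection{Discretization}

\begin{defi}
Let $m\ge2$. The $m$th compensated Chebyshev constant of $\F$ and its dual are
\begin{align*}
C_m(\F)&=\sup_{\x\in X^m}\ \min_{\nu\in\R(\F)}\big(2E(\mu_\x,\nu)-e(\x)\big),\\
\overline C_m(\F)&=\inf_{\nu\in\R(\F)}\ \sup_{\x\in X^m}\big(2E(\mu_\x,\nu)-e(\x)\big).
\end{align*}
Here only $\x$ with $e(\x)<\infty$ are admitted, and both constants are $\infty$ if there is no such $\x$. The $m$th constrained diameter is
$$D_m(\F)=\sup_{f\in\cone\F}\ \min_{\x\in X^m}\big(e(\x)-2\mu_\x(f)\big).$$
\end{defi}

The expression defining $C_m$ is a discrete form of Gauss's functional $2E(\mu,\nu)-E(\mu)$. The next lemma extends the classical comparison of diameters and Chebyshev constants, cf. \cite[Theorems 3 and 4]{fana}.

\begin{lemma}\label{chain}
For every kernel, $D_m(\F)$ increases with $m$ and with $\F$, and
$$D_m(\F)\le w(\R(\F)),\qquad D_m(\F)\le C_m(\F)\le\overline C_m(\F).$$
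If $h$ is a c.p.d. kernel and $e(\x)\ge E_h(\mu_\x)-\varepsilon$ on $X^m$, then $D_m(\F)\ge w_h(\R(\F))-\varepsilon$.
\end{lemma}

\begin{proof}
Fix $f\in\cone\F$. Then $e_f(\x):=e(\x)-2\mu_\x(f)$ is the average of $k_f(x_i,x_j)$ over $i\ne j$, where $k_f(x,y)=k(x,y)-f(x)-f(y)$. Averaging over subconfigurations gives monotonicity in $m$, and monotonicity in $\F$ is clear. Integration against the product measure $\mu^{\otimes m}$ gives
\begin{equation}\label{avg}
\min_{X^m} e_f\le E(\mu)-2\mu(f)\qquad(\mu\in\M),
\end{equation}
whence $D_m\le w$. The inequality $C_m\le\overline C_m$ is trivial, and the last claim follows from \eqref{dual} for $h$.

To prove $D_m\le C_m$ we may assume $e\not\equiv\infty$ on $X^m$. Let $\x$ minimize $e_f$. Replacing $x_i$ by any $y\in X$ shows that $\sum_{j\ne i}k_f(y,x_j)\ge\sum_{j\ne i}k_f(x_i,x_j)$. Summing over $i$ and dividing by $m(m-1)$, we get
$$U^{\mu_\x}(y)-f(y)-\mu_\x(f)\ge e_f(\x)\qquad(y\in X).$$
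For $\nu\in\R(\F)$ we have $\nu(f)\ge0$, and therefore
$$2E(\mu_\x,\nu)-e(\x)\ge2e_f(\x)+2\mu_\x(f)-e(\x)=e_f(\x).$$
Thus $C_m\ge\min e_f$ for each $f$.
\end{proof}

\begin{theorem}\label{disc}
Let $k$ be c.p.d. and $w=w(\R(\F))$.

\noindent{\rm(a)} $D_m(\F)\uparrow w$.

\noindent{\rm(b)} $\limsup_m\overline C_m(\F)\le E(\tau)$ for every $\tau\in\R(\F)$ with $U^\tau\in C(X)$. If $k$ is regular and $\F$ is finite, then $\lim_mC_m(\F)=\lim_m\overline C_m(\F)=w$.

\noindent{\rm(c)} If $k$ is bounded and $\Delta=\frac12\sup_{x,y}\big(k(x,x)+k(y,y)-2k(x,y)\big)$, then
$$w-\frac\Delta m\le D_m(\F)\le C_m(\F)\le\overline C_m(\F)\le w+\frac\Delta m.$$
\end{theorem}

\begin{proof}
(a) Fix $f\in\cone\F$ and let $\x^m$ minimize $e_f$ on $X^m$. Along a subsequence $\mu_{\x^m}\to\mu$, and Lemma \ref{lsc} gives $\lim_mD_m\ge E(\mu)-2\mu(f)$. By \eqref{dual}, $\lim_mD_m\ge w$. The reverse inequality is in Lemma \ref{chain}.

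(b) Let $\x^m$ maximize the upper semicontinuous function $2\mu_\x(U^\tau)-e(\x)$ on $X^m$. The maximum is at least $\overline C_m$. Take a subsequence along which the maxima tend to their upper limit and $\mu_{\x^m}\to\mu$. By Lemma \ref{lsc} and \eqref{cpd}, this limit is at most $2E(\mu,\tau)-E(\mu)\le E(\tau)$.

If $k$ is regular, $\F$ is finite and $w<\infty$, apply Lemma \ref{approx} to an optimal measure. It provides such a $\tau$ with $E(\tau)\le(1+\varepsilon)^2w$. Part (a) and Lemma \ref{chain} give the lower bound, also when $w=\infty$.

(c) A direct computation gives
$$E(\mu_\x)-e(\x)=\frac1{m^2(m-1)}\sum_{i\ne j}\frac{k(x_i,x_i)+k(x_j,x_j)-2k(x_i,x_j)}2\le\frac\Delta m.$$
The lower bound follows from Lemma \ref{chain} with $h=k$. If $\sigma$ is optimal, then \eqref{cpd} gives $2E(\mu_\x,\sigma)-e(\x)\le w+E(\mu_\x)-e(\x)$, which is the upper bound.
\end{proof}

\section{Infinite Quadratic Programming}

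Let $Z$ be compact and metrizable, $\Phi\in C(X\times Z)$, $g\in C(Z)$ and $\varphi_z=\Phi(\cdot,z)-g(z)$. The inequality and equality programs of \cite{ho} ask for $w:=w(\R(\F))$, where
$$\mathrm{(CQP_i)}:\ \ \F=\{\varphi_z:z\in Z\},\qquad\qquad\mathrm{(CQP_e)}:\ \ \F=\{\pm\varphi_z:z\in Z\}.$$
We allow any nonempty compact $\F\subset C(X)$, so mixed programs are included.

\subsection{The cutting plane algorithm}

The algorithm produces finite sets $\F_1\subset\F_2\subset\dots\subset\F$ with $\#\F_n\le4n$. At step $n$ it takes a measure $\mu_n\in\M$, finds $\varphi_n\in\F$ minimizing $\mu_n(\varphi)$, and includes $\varphi_n$ in $\F_{n+1}$. Write
$$\R_n=\R(\F_n),\qquad w_n=w(\R_n),\qquad\varepsilon_n=\min_{i<n}\|\varphi_n-\varphi_i\|_\infty\quad(n\ge2).$$
We call a run \emph{standard} if each $\mu_n$ minimizes $E$ on $\R_n$. The algorithm of \cite{ho}, which adds two points of $Z$ at each step, is a standard run. The second assertion below is \cite[Lemma 8]{ho}.

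\begin{lemma}\label{cut}
In every run $v_\F(\mu_n)\le v_{\F_n}(\mu_n)+\varepsilon_n$ and $\varepsilon_n\to0$. In a standard run $w_n\uparrow w$, and every cluster point of $(\mu_n)$ is optimal.
\end{lemma}

\begin{proof}
For $i<n$ we have $\varphi_i\in\F_n$ and $-\mu_n(\varphi_n)\le-\mu_n(\varphi_i)+\|\varphi_n-\varphi_i\|_\infty$. If $\varepsilon_n\ge\varepsilon>0$ infinitely often, the compact set $\F$ would contain an infinite $\varepsilon$-separated subset.

In a standard run $v_{\F_n}(\mu_n)=0$. So each cluster point $\mu$ lies in $\R(\F)$, and $w\le E(\mu)\le\lim w_n\le w$.
\end{proof}

We can now state the main theorem. The value $w=\infty$ is allowed.

\begin{theorem}\label{main}
Let $(\F_n)$ come from a standard run.

\noindent{\rm(a)} If $k$ is c.p.d., and regular or bounded, then
\begin{equation}\label{A}
w=\lim_{n\to\infty}\lim_{m\to\infty}C_m(\F_n)
=\lim_{n\to\infty}\lim_{m\to\infty}\ \sup_{\x\in X^m}\ \min_{\nu\in\Ex\R_n}\big(2E(\mu_\x,\nu)-e(\x)\big).
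\end{equation}
If $k$ is bounded, or some optimal measure has its potential in $C(X)$, then $m$ and $n$ may tend to infinity independently.

\noindent{\rm(b)} If $k$ is c.p.d., in particular if it satisfies the maximum principle, then
\begin{equation}\label{B}
w=\lim_{n\to\infty}D_n(\F_n),
\end{equation}
and the sequence is increasing.

\noindent{\rm(c)} For every kernel
\begin{equation}\label{C}
w=\lim_{n\to\infty}\ \min_{\x\in X^n}\ \max_{\varphi\in\F_n\cup\{0\}}\big(e(\x)-n^{1/3}\mu_\x(\varphi)\big).
\end{equation}
This also holds for a run in which $\mu_n=\mu_{\x^n}$ for $n\geq 2$, where $\x^n$ is a minimizer in \eqref{C}.

\noindent{\rm(d)} Conversely, let $k$ be any kernel. If one of the formulas \eqref{A}, \eqref{B} holds for every $\mathrm{(CQP_e)}$ and every standard run, then $k$ is c.p.d.
\end{theorem}

\begin{proof}
(a), (b) Let $k$ be c.p.d.; by Lemma \ref{frost} the maximum principle implies this. By Lemma \ref{chain}, $D_m(\F_n)$ increases in both indices. By Theorem \ref{disc}(a) and Lemma \ref{cut}, its supremum is $\sup_nw_n=w$. This proves (b).

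If $k$ is also regular or bounded, Theorem \ref{disc} gives $\lim_mC_m(\F_n)=w_n$, and \eqref{A} follows. For the joint limit, note that
$$D_m(\F_n)\le C_m(\F_n)\le\overline C_m(\F).$$
Under either additional assumption, $\limsup_m\overline C_m(\F)\le w$ by Theorem \ref{disc}(b) or (c).

(c) Let $P_n=e(\x^n)+n^{1/3}v_{\F_n}(\mu_{\x^n})$ be the $n$th term of \eqref{C}, and let $B=\max_{\varphi\in\F}\|\varphi\|_\infty$. Sample $x_1,\dots,x_n$ independently from an optimal measure. The expectation of $e(\x)$ is $w$. By the maximal form of Hoeffding's inequality, the expectation of $v_{\F_n}(\mu_\x)$ is at most $B\sqrt{2\log(4n+1)/n}$. Hence $\limsup P_n\le w$.

Suppose that $\liminf P_n<\infty$, and choose a subsequence which realizes it and along which $\mu_{\x^n}\to\mu$. Along it $v_{\F_n}(\mu_{\x^n})\to0$, and $\liminf P_n\ge E(\mu)$ by Lemma \ref{lsc}. In a standard run $\mu\in\R_j$ for all $j$, so $E(\mu)\ge\lim w_j=w$. In a run of the second kind, Lemma \ref{cut} gives $\mu\in\R(\F)$, and again $E(\mu)\ge w$.

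(d) It suffices to prove \eqref{cpd} for $\mu,\nu$ of finite energy.

Assume \eqref{A}. Take a continuous $f\le U^\mu$ and $\F_n=\F=\{\pm(f-\nu(f))\}$. By the strong laws for empirical measures and for $U$-statistics, there are $\x^m\in X^m$ with $\mu_{\x^m}\to\mu$ and $e(\x^m)\to E(\mu)$. Lower semicontinuity yields
$$E(\nu)\ge w=\lim_mC_m(\F)\ge2\min_{\lambda\in\R(\F)}E(\mu,\lambda)-E(\mu)\ge2\nu(f)-E(\mu).$$
Letting $f\uparrow U^\mu$ gives \eqref{cpd}.

Assume \eqref{B}. Put $\sigma=\frac12(\mu+\nu)$, let $(g_j)$ be dense in the unit ball of $C(X)$, and take
\begin{equation}\label{single}
\F=\{0\}\cup\{\pm(g_j-\sigma(g_j))/j:j\ge1\}.
\end{equation}
This is a $\mathrm{(CQP_e)}$ with $\R(\F)=\{\sigma\}$. Average \eqref{avg} for $\mu$ and for $\nu$. Since $\sigma(f)=0$ on $\cone\F$, we get $D_n(\F_n)\le\frac12(E(\mu)+E(\nu))$. So $E(\sigma)\le\frac12(E(\mu)+E(\nu))$, which is \eqref{cpd}.
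\end{proof}

\noindent{\bf Remark.}
The nodes in \eqref{A} also recover the solution. Let $k$ be regular and strictly c.p.d., and let $w<\infty$. Fix $n$, let $\x^m$ realize $C_m(\F_n)$ up to $o(1)$, and let $\mu$ be a cluster point of $(\mu_{\x^m})$. For $\tau\le(1+\varepsilon)\mu_n$ as in Lemma \ref{approx}, Lemma \ref{lsc} gives $E(\mu_n)\le2E(\mu,\tau)-E(\mu)$. Hence $E(\mu)<\infty$, and letting $\varepsilon\to0$ gives equality in \eqref{cpd} for $\mu$ and $\mu_n$. Thus $\mu_{\x^m}\to\mu_n$. By Lemma \ref{cut}, $\mu_n$ tends to the unique optimal measure.

\subsection{Rates of convergence}

For bounded kernels the error in $m$ is given by Theorem \ref{disc}(c). We turn to singular kernels on a convex body $X\subset\mathbb{R}^d$. Let
$$\F=\{\pm f_1,\dots,\pm f_p\}\cup\mathcal{G},\qquad p\ge0,$$
where $\mathcal{G}$ may be empty or infinite. We assume a H\"older condition and a Slater condition, with constants $0<\alpha\le1$ and $H,\eta>0$:

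\smallskip
\noindent(H) $|\varphi(x)-\varphi(y)|\le H|x-y|^\alpha$ for all $\varphi\in\F$ and $x,y\in X$.

\noindent(S) For each $u\in[-\eta,\eta]^p$ there is $\lambda\in\M$ with $\lambda(f_i)=u_i$ for $i\le p$ and $\lambda(\varphi)\ge\eta$ for all $\varphi\in\mathcal{G}$.

\begin{theorem}\label{rate}
Assume {\rm(H)} and {\rm(S)}. Let $k(x,y)=|x-y|^{-s}$ with $0<s<d$ and $\alpha\ne d-s$, and put $\beta=\min(\alpha,d-s)$. There is $A=A(X,s,\alpha,H,\eta)$ such that for all $m\ge2$ and all compact $\F'\subset\F$, with $w'=w(\R(\F'))$,
$$w'-Am^{-\frac\beta{s+\beta}}\le D_m(\F')\le C_m(\F')\le\overline C_m(\F')\le w'+Am^{-\frac\beta{s+\beta}}.$$
In a standard run
$$|C_m(\F_n)-w|\le A\Big(m^{-\frac\beta{s+\beta}}+\min_{2\le j\le n}\varepsilon_j\Big)\qquad(m,n\ge2).$$
For $k(x,y)=\log\frac L{|x-y|}$, $L\ge\diam X$, the same holds with $\frac{\log m}m$ in place of $m^{-\frac\beta{s+\beta}}$.
\end{theorem}

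The constant does not depend on the number of constraints. If $\alpha=d-s$, the theorem applies with any smaller H\"older exponent. For $\mathrm{(CQP_i)}$ with $Z\subset\mathbb{R}^l$ and $z\mapsto\varphi_z$ Lipschitz, the pigeonhole principle gives $\min_{j\le n}\varepsilon_j=O(n^{-1/l})$.

The proof rests on two lemmas. From now on $A$ denotes constants that depend only on the listed data and may change from line to line. We may assume that $0$ is an interior point of $X$. Fix a smooth radial probability density $\chi$ supported in $X$, and let $\chi_r=r^{-d}\chi(\cdot/r)$. Let $S_r\mu$ be the image of $\mu*\chi_r$ under $x\mapsto x/(1+r)$.

For $x,y\in X$ the point $(x+ry)/(1+r)$ lies in $X$, at distance at most $r\diam X$ from $x$. So $S_r$ maps $\M$ into itself, and
\begin{equation}\label{move}
|S_r\mu(\varphi)-\mu(\varphi)|\le H(r\diam X)^\alpha\qquad(\varphi\in\F).
\end{equation}

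\begin{lemma}\label{repair}
Under the assumptions of Theorem \ref{rate}, $w'\le A$. If $\tau\in\M$ and $v_{\F'}(\tau)\le\varepsilon$, then there is $\tau'\in\R(\F')$ with $U^{\tau'}\le U^\tau+A\varepsilon$ and $E(\tau')\le E(\tau)+A\varepsilon$. In particular
\begin{equation}\label{smooth}
E(S_r\mu)\ge w'-Ar^\alpha\qquad(\mu\in\R(\F'),\ r>0).
\end{equation}
\end{lemma}

\begin{proof}
Choose $r_0$ with $H(r_0\diam X)^\alpha=\eta/2$, and let
$$\Lambda=\{S_{r_0}\lambda:\lambda\in\M,\ \lambda(\varphi)\ge\eta\ \ \forall\varphi\in\mathcal{G}\}.$$
The members of $\Lambda$ have uniformly bounded densities, so their potentials are bounded by some $A_0$. By \eqref{move} they give each $\varphi\in\mathcal{G}$ an integral of at least $\eta/2$.

The set $K=\{(\lambda(f_i))_{i\le p}:\lambda\in\Lambda\}$ is compact and convex. By (S) and \eqref{move}, $[-\eta,\eta]^p\subset K+[-\frac\eta2,\frac\eta2]^p$. Comparing support functions, we find $K\supset[-\frac\eta2,\frac\eta2]^p$. In particular $\Lambda$ meets $\R(\F)$, so $w'\le A_0$.

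We may assume $\varepsilon>0$. Put $\theta=2\varepsilon/\eta$, and let $t_i$ be the point of $[-\varepsilon,\varepsilon]$ nearest to $\tau(f_i)$. Choose $\lambda\in\Lambda$ with $\theta\lambda(f_i)=-t_i$ for all $i$, and set $\tau'=(\tau+\theta\lambda)/(1+\theta)$. If $f_i\in\F'$, then $\tau(f_i)\ge-\varepsilon$, so $\tau(f_i)-t_i\ge0$. The case $-f_i\in\F'$ is symmetric. If $\varphi\in\mathcal{G}\cap\F'$, then $\tau(\varphi)+\theta\lambda(\varphi)\ge0$. Hence $\tau'\in\R(\F')$.

Clearly $U^{\tau'}\le U^\tau+\theta A_0$ and $E(\tau')\le E(\tau)+2\theta A_0$. Taking $\tau=S_r\mu$ and using \eqref{move} gives \eqref{smooth}.
\end{proof}

For the Riesz kernel let $d\omega=c_{d,s}|\xi|^{s-d}d\xi$, normalized so that $\int e^{i\xi\cdot x}d\omega(\xi)=|x|^{-s}$ as distributions. Then $E(\mu)=\int|\hat\mu|^2d\omega$ for compactly supported positive measures. If $\tau$ has a smooth compactly supported density, then $E(\mu,\tau)=\int\hat\mu\,\overline{\hat\tau}\,d\omega$; see \cite[Chapter 3]{ma}.

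Bounding a singular kernel from below by a bounded positive definite one is a familiar device, cf. \cite{cp} and the references therein. The minorant we need must in addition dominate, on the Fourier side, an average of compactly supported smoothings. Put $\gamma=\min(2,d-s)$ and fix an integer $N>s/\gamma$.

\begin{lemma}\label{minor}
There is $b>0$ such that $\psi(\xi)=(1+b|\xi|^\gamma)^{-N}$ satisfies
\begin{equation}\label{psi}
\int_1^\infty|\hat\chi(\rho\xi)|^2\,\frac{\gamma\,d\rho}{\rho^{\gamma+1}}\le\psi(\xi),\qquad\frac{|\hat\chi(\xi)|^2}{\psi(2\xi)}\le1+A\big(1-\psi(\xi)\big).
\end{equation}
The kernels $h_r(x,y)=\int e^{i\xi\cdot(x-y)}\psi(r\xi)\,d\omega(\xi)$ are continuous and positive definite, and $0\le h_r\le\min(k,Ar^{-s})$.
\end{lemma}

\begin{proof}
Call the integral in \eqref{psi} $J(\xi)$. There is $c\in(0,1)$ with $|\hat\chi(\xi)|^2\le1-c$ for $|\xi|\ge1$. Hence $J(\xi)\le1-c\min(1,|\xi|^\gamma)$. Since $\hat\chi$ decays rapidly, there is $R\ge1$ with $J(\xi)\le(1+|\xi|^\gamma)^{-N}$ for $|\xi|\ge R$. Take $b=c/(NR^\gamma)<1$. Then for $|\xi|\le R$ we have $J(\xi)\le1-Nb|\xi|^\gamma\le\psi(\xi)$, and the first inequality follows.

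The left side of the second inequality is bounded, and it is at most $1+A|\xi|^\gamma$ for $|\xi|\le1$. Also $1-\psi(\xi)\ge\frac b{1+b}\min(1,|\xi|^\gamma)$. This proves the second inequality.

As $N\gamma>s$, the positive measure $\psi(r\xi)\,d\omega(\xi)$ is finite, with mass $Ar^{-s}$. It remains to show $0\le h_r\le k$. Since $\gamma\le2$, the function $e^{-t|\xi|^\gamma}$ is the Fourier transform of a stable probability density $p_t$. With $a=(d-s)/\gamma\ge1$ we have $\Gamma(a)|\xi|^{s-d}=\int_0^\infty e^{-t|\xi|^\gamma}t^{a-1}dt$. By Fubini's theorem, for $u>0$,
$$g_u(x):=\int e^{i\xi\cdot x}e^{-u|\xi|^\gamma}d\omega(\xi)=c'\int_u^\infty p_t(x)(t-u)^{a-1}dt,\qquad c'>0.$$
So $g_u$ is nonnegative and increases as $u\downarrow0$. Its distributional limit is $|x|^{-s}$, hence $g_u(x)\le|x|^{-s}$. Finally, $\psi(r\xi)$ is the average of $e^{-tbr^\gamma|\xi|^\gamma}$ with respect to the probability measure $t^{N-1}e^{-t}dt/\Gamma(N)$ on $(0,\infty)$. So $h_r(x,y)$ is an average of the values $g_u(x-y)$.
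\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
We start with the Riesz kernel. Let $0<r\le1$, and note that $\alpha\ne\gamma$ and $\beta=\min(\alpha,\gamma)$.

\emph{Lower bound.} Let $\mu\in\R(\F')$. By homogeneity
$$E(S_t\mu)=(1+t)^s\int|\hat\mu(\xi)|^2|\hat\chi(t\xi)|^2d\omega.$$
Using \eqref{smooth} for $t\le1$, and $w'\le A$, we obtain
$$\int|\hat\mu(\xi)|^2|\hat\chi(t\xi)|^2d\omega\ge w'-A\min(1,t^\alpha)\qquad(t>0).$$
Put $t=r\rho$ and integrate against $\gamma\rho^{-\gamma-1}d\rho$ over $[1,\infty)$. The integral of $\min(1,(r\rho)^\alpha)$ is at most $Ar^\beta$, because $\alpha\neq\gamma$. So the first inequality in \eqref{psi} gives
\begin{equation}\label{key}
E_{h_r}(\mu)\ge w'-Ar^\beta\qquad(\mu\in\R(\F')).
\end{equation}
By \eqref{diag} and Lemma \ref{minor},
\begin{equation}\label{ediag}
e(\x)\ge E_{h_r}(\mu_\x)-Ar^{-s}/m\qquad(\x\in X^m).
\end{equation}
Lemma \ref{chain} now yields $D_m(\F')\ge w'-A(r^\beta+r^{-s}/m)$.

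\emph{Upper bound.} Let $\sigma$ be optimal in $\R(\F')$ and put $\tau=S_r\sigma$. By \eqref{move} and Lemma \ref{repair} there is $\tau'\in\R(\F')$ with $U^{\tau'}\le U^\tau+Ar^\alpha$. The inequality between the arithmetic and geometric means gives
$$2E(\mu_\x,\tau)\le E_{h_r}(\mu_\x)+I,\qquad I=\int\frac{|\hat\tau(\xi)|^2}{\psi(r\xi)}\,d\omega .$$
Replace $\xi$ by $(1+r)\xi$, and then use the second inequality in \eqref{psi} and \eqref{key}:
\begin{align*}
I&\le(1+r)^s\int|\hat\sigma(\xi)|^2\frac{|\hat\chi(r\xi)|^2}{\psi(2r\xi)}\,d\omega\\
&\le(1+r)^s\Big(w'+A\big(w'-E_{h_r}(\sigma)\big)\Big)\le w'+Ar^\beta.
\end{align*}
Together with \eqref{ediag} this gives $2E(\mu_\x,\tau')-e(\x)\le w'+A(r^\beta+r^{-s}/m)$ for all $\x$. The choice $r=m^{-1/(s+\beta)}$ proves both bounds.

\emph{The logarithmic kernel.} Adding a constant to $k$ shifts all quantities equally, so let $L=1+\diam X$. Put $r=m^{-1/\alpha}$, $\delta=(r^d/m)^2$ and
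$$h(x,y)=\log\frac L{\sqrt{|x-y|^2+\delta^2}}=\log L+\int_0^\infty\big(e^{-t(|x-y|^2+\delta^2)}-e^{-t}\big)\frac{dt}{2t}.$$
The integral shows that $h$ satisfies \eqref{cpd} for compactly supported probability measures on $\mathbb{R}^d$. Applying this to pairs of translates of $\mu$ gives $E_h(\mu*\chi_r)\le E_h(\mu)$.

We have $0\le h\le A\log m$ on $X\times X$, and $0\le k-h\le(\delta/|x-y|)^{1/2}$ everywhere. The measures $\mu*\chi_r$ and $S_r\mu$ are supported in $2X$ and have densities at most $Ar^{-d}$. So their $(k-h)$-potentials are at most $A/m$. Consequently, for $\mu\in\M$,
\begin{equation}\label{log}
E(S_r\mu)=E(\mu*\chi_r)+\log(1+r)\le E_h(\mu)+A/m .
\end{equation}
By \eqref{smooth}, $w_h(\R(\F'))\ge w'-A/m$. The lower bound then follows from \eqref{diag} and Lemma \ref{chain}. With $\sigma,\tau,\tau'$ as above,
$$2E(\mu_\x,\tau')\le2E_h(\mu_\x,\tau)+\frac Am\le E_h(\mu_\x)+E(\tau)+\frac Am\le e(\x)+w'+A\frac{\log m}m,$$
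where the last step uses \eqref{diag} and \eqref{log}.

\emph{The error in $n$.} By Lemma \ref{cut}, $v_\F(\mu_j)\le\varepsilon_j$. Lemma \ref{repair} with $\F'=\F$ gives $w\le w_j+A\varepsilon_j\le w_n+A\varepsilon_j$ for $2\le j\le n$. Combine this with $w_n\le w$ and the first assertion for $\F'=\F_n$.
\end{proof}

When $s+\alpha<d$ the exponent cannot be improved, even for one equality constraint.

\begin{theorem}\label{sharp}
Let $X$ be the closed unit ball of $\mathbb{R}^d$ and $k(x,y)=|x-y|^{-s}$, where $s>0$, $0<\alpha\le1$ and $s+\alpha<d$. There are $H,\eta,c>0$ such that for every large $m$ some $\F=\{\pm f\}$ satisfies {\rm(H)}, {\rm(S)} and
$$C_m(\F)\ge w(\R(\F))+c\,m^{-\frac\alpha{s+\alpha}}.$$
\end{theorem}

\begin{proof}
Let $\lambda_t$ be the uniform probability measure on the ball $B_t=\{|y|\le t\}$. Define $\ell$ by $m\ell^d=\operatorname{vol}B_{1/2}$, and let $\x$ consist of $m$ points of $\ell\mathbb{Z}^d$ nearest to the origin. Then $\mu_\x\to\lambda_{1/2}$ as $m\to\infty$. For any $y$, at most one node satisfies $|y-x_i|<\ell/2$. Comparison with an integral gives
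\begin{equation}\label{lattice}
\frac1m\sum_{i:\,|y-x_i|\ge\ell/2}|y-x_i|^{-a}\le A(a)\qquad(0<a<d).
\end{equation}
Put $r=m^{-1/(s+\alpha)}$, so that $r/\ell\to0$. The potential of a uniform ball has a strict maximum at the center, so $E(\lambda_1)<\int|y|^{-s}d\lambda_1$. Fix $\delta\in(0,1)$ with
$$c_0:=2\int\max(|y|,\delta)^{-s}d\lambda_1(y)-E(\lambda_1)>0,$$
and define
$$V(y)=\frac1m\sum_i\max(|y-x_i|,\delta r)^{-s},\qquad\sigma=\mu_\x*\lambda_r,\qquad f=V-\sigma(V).$$
For large $m$ the measure $\sigma$ is supported in $X$, and so $\sigma\in\R(\F)$.

We check (H) and (S). By \eqref{lattice} and the choice of $r$,
$$W(y):=\frac1m\sum_i\max(|y-x_i|,\delta r)^{-s-\alpha}\le A.$$
For $a,b>0$ we have $|a^{-s}-b^{-s}|\le\max(1,s)|a-b|^\alpha(a^{-s-\alpha}+b^{-s-\alpha})$. Hence (H) holds with $H$ independent of $m$.

Replacing $\delta r$ by a fixed $\kappa>\delta r$ changes $V$ by at most $\kappa^\alpha W$. Letting $m\to\infty$ and then $\kappa\to0$, we see that $f\to U^{\lambda_{1/2}}-E(\lambda_{1/2})$ uniformly on $X$. This limit is continuous, nonconstant on $B_{1/2}$ and has mean zero there, so it takes both signs. Measures with two atoms then give (S), with $\eta$ independent of $m$.

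Since $V\le U^{\mu_\x}$, every $\nu\in\R(\F)$ satisfies $E(\mu_\x,\nu)\ge\nu(V)=\sigma(V)$. Therefore
$$C_m(\F)-w(\R(\F))\ge2\sigma(V)-E(\sigma)-e(\x).$$
Expand $2\sigma(V)-E(\sigma)=m^{-2}\sum_{i,j}T_{ij}$ according to pairs of nodes. By scaling, $T_{ii}=c_0r^{-s}$. For $i\ne j$ and large $m$, the vector $z=x_i-x_j$ has $|z|\ge4r$. Fix $a$ with $\alpha<a<\min(2,d-s)$. As $\lambda_r$ has mean zero, Taylor's formula gives
$$T_{ij}\ge|z|^{-s}-Ar^2|z|^{-s-2}\ge|z|^{-s}-Ar^a|z|^{-s-a}.$$
By \eqref{lattice}, which also gives $e(\x)\le A$, we conclude that
$$C_m(\F)-w(\R(\F))\ge\frac{c_0r^{-s}}m-Ar^a-\frac Am=(c_0-o(1))\,r^\alpha. \qedhere$$
\end{proof}

\subsection{A greedy algorithm}

The bounds on $\overline C_m$ also allow us to avoid the outer maximization and solve only the inner linear problems. The iteration below is the Frank--Wolfe method with equal weights, cf. \cite{pr}. Without constraints it produces the greedy energy points, whose convergence was proved under the maximum principle in \cite{ls}.

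\begin{corollary}
Let $k$ be c.p.d., and regular or bounded. Let $\F$ be finite and $w<\infty$. Start from any $\nu_1\in\Ex\R(\F)$. Given $\nu_1,\dots,\nu_m$, put $\bar\nu_m=\frac1m\sum_{i\le m}\nu_i$ and choose $\nu_{m+1}\in\Ex\R(\F)$ minimizing $E(\bar\nu_m,\cdot)$. Then $e_m=e(\nu_1,\dots,\nu_m)\to w$, and every cluster point of $(\bar\nu_m)$ is optimal. In the Riesz case of Theorem \ref{rate}, $|e_m-w|\le Am^{-\beta/(s+\beta)}$.
\end{corollary}

\begin{proof}
Some $\tau\in\R(\F)$ has a bounded potential, by Lemma \ref{approx} or by the boundedness of $k$. So all $e_m$ and $\overline C_m(\F)$ are finite, and $e_2\le\sup U^\tau$. From the definitions,
$$(m+1)e_{m+1}-me_m=\min_{\nu\in\R(\F)}\big(2E(\bar\nu_m,\nu)-e_m\big).$$
The expression being minimized is the integral of $2E(\mu_\x,\nu)-e(\x)$ against $\nu_1\times\dots\times\nu_m$. So the minimum is at most $\overline C_m(\F)$. Integrating $e_f$ against the same measure gives $e_m\ge D_m(\F)$. Hence
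$$D_m(\F)\le e_m\le\frac1m\Big(2e_2+\sum_{j=2}^{m-1}\overline C_j(\F)\Big).$$
The claims follow from Theorem \ref{disc}, Lemma \ref{lsc} and Theorem \ref{rate}. For the last one, take $\tau\in\Lambda\cap\R(\F)$ from the proof of Lemma \ref{repair}.
\end{proof}

\section{Appendix}

We collect kernels to which \eqref{A} applies, and then give examples showing the limits of the results. The following criterion is classical, cf. \cite{ki}; we include the short proof.

\begin{lemma}\label{reg}
Let $k:X\times X\to[0,\infty]$ be continuous, and finite off the diagonal. If there is a constant $A$ with $\sup_XU^\mu\le A\sup_{\supp\mu}U^\mu$ for all $\mu\in\M$, then $k$ is regular.
\end{lemma}

\begin{proof}
Let the restriction of $U^\mu$ to $K=\supp\mu$ be finite and continuous, and let $y\in X$. If $y\notin K$ or $k(y,y)<\infty$, then $k$ is bounded near $K\times\{y\}$, so $U^\mu$ is finite and continuous at $y$.

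Otherwise $\mu(\{y\})=0$. Given $\varepsilon>0$, choose a closed ball $B$ around $y$ with $U^{\mu|_B}(y)<\varepsilon$. As in Lemma \ref{approx}, $U^{\mu|_B}$ is continuous on $K$. So it is less than $\varepsilon$ on $K\cap B'$ for a smaller closed ball $B'$ around $y$. Then $U^{\mu|_{B'}}\le A\varepsilon$ on $X$, while the potential of $\mu-\mu|_{B'}$ is continuous at $y$. Since $\varepsilon$ is arbitrary, $U^\mu$ is continuous at $y$.
\end{proof}

By Lemmas \ref{frost} and \ref{reg}, formula \eqref{A} holds for every kernel that is continuous, finite off the diagonal and satisfies the maximum principle. This includes the Newtonian, logarithmic and Carleson kernels discussed in \cite{ho}.

It also holds for all Riesz kernels with $0<s<d$ on arbitrary compact sets. They are strictly c.p.d. by the Fourier formula, and passing to a nearest point of the support gives the hypothesis of Lemma \ref{reg} with $A=2^s$. For $s<d-2$ the maximum principle fails if $X$ has interior points, because the potential of a uniform sphere is strictly superharmonic inside the sphere. Bounded positive definite kernels, such as the Gaussian, are covered as well.

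\medskip
\noindent{\bf Examples.}

\noindent{\bf(1)} \emph{The constant in Theorem \ref{disc}{\rm(c)} is attained.} Let $X=\{1,\dots,m\}$ and $\F=\{0\}$, and let $k$ be $1$ on the diagonal and $0$ elsewhere. Then $\Delta=1$ and $w=1/m$. The configuration $(1,\dots,m)$ shows that $D_m=0$ and $C_m=2/m$.

\smallskip
\noindent{\bf(2)} \emph{Regularity cannot be omitted from \eqref{A} for unbounded kernels, even under the maximum principle.} Let $X=\{0,2\}\cup\{1/j:j\ge1\}$. Put $k(1/j,1/j)=\infty$, $k(2,y)=k(y,2)=2$ for $y\ne0$, and $k=1$ elsewhere. This kernel is l.s.c.

If $\mu$ charges some $1/j$, its potential is infinite there. Otherwise its potential is largest at $2$, and it is constant if $\mu=\delta_0$. So the maximum principle holds. The constraint $\int x\,d\mu=2$ leaves only $\delta_2$, so $w=2$. But the nodes $1,\frac12,\dots,\frac1m$ give $C_m\ge3$. Formulas \eqref{B} and \eqref{C} still apply.

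\smallskip
\noindent{\bf(3)} \emph{The limits in \eqref{A} cannot be interchanged in general.} Let $X=[0,1]$, $k(x,y)=|x-y|^{-1/2}$ and $d\sigma=\frac12x^{-1/2}dx$. Then $E(\sigma)<\infty$ and $U^\sigma(0)=\infty$. Take $\F$ as in \eqref{single}, and a standard run with $\bigcup_n\F_n=\F$. Then $\R_n\downarrow\{\sigma\}$. Using distinct nodes, one of which is $0$, lower semicontinuity gives $\lim_nC_m(\F_n)=\infty$ for every $m$.

\begin{thebibliography}{99}

\bibitem{acel} A. Alfonsi, R. Coyaud, V. Ehrlacher, D. Lombardi, Approximation of optimal transport problems with marginal moments constraints, arXiv:1905.05663 (2019)
\bibitem{cw} S.-Y. Chen, S.-Y. Wu, Algorithms for infinite quadratic programming in $L_p$ spaces, {\it J. Comput. Appl. Math.} {\bf 213}, 408--422 (2008)
\bibitem{ch} G. Choquet, Diam\`etre transfini et comparaison de diverses capacit\'es, {\it S\'eminaire Brelot--Choquet--Deny} {\bf 3} (1958/59)
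\bibitem{cfp} C. Cotar, G. Friesecke, B. Pass, Infinite-body optimal transport with Coulomb cost, arXiv:1307.6540 (2013)
\bibitem{cp} C. Cotar, M. Petrache, Next-order asymptotic expansion for $N$-marginal optimal transport with Coulomb and Riesz costs, arXiv:1706.06008 (2017)
\bibitem{fana} B. Farkas, B. Nagy, Transfinite diameter, Chebyshev constant and energy on locally compact spaces, {\it Potential Anal.} {\bf 28}, 241--260 (2008)
\bibitem{fare} B. Farkas, Sz. R\'ev\'esz, Potential theoretic approach to rendezvous numbers, {\it Monatsh. Math.} {\bf 148}, 309--331 (2006)
\bibitem{fu} B. Fuglede, On the theory of potentials in locally compact spaces, {\it Acta Math.} {\bf 103}, 139--215 (1960)
\bibitem{ho} \'A. P. Horv\'ath, Potential theory and quadratic programming, arXiv:1611.02824 (2016)
\bibitem{k} A. F. Karr, Extreme points of certain sets of probability measures, with applications, {\it Math. Oper. Res.} {\bf 8}, 74--85 (1983)
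\bibitem{ki} M. Kishi, On a theorem of Ugaheri, {\it Proc. Japan Acad.} {\bf 32} (1956)
\bibitem{ls} A. L\'opez Garc\'ia, E. B. Saff, Asymptotics of greedy energy points, arXiv:0901.3840 (2009)
\bibitem{ma} P. Mattila, Fourier Analysis and Hausdorff Dimension, Cambridge Univ. Press (2015)
\bibitem{ni} N. Ninomiya, \'Etude sur la th\'eorie du potentiel pris par rapport au noyau sym\'etrique, {\it J. Inst. Polytech. Osaka City Univ. Ser. A} {\bf 8}, 147--179 (1957)
\bibitem{o} M. Ohtsuka, On various definitions of capacity and related notions, {\it Nagoya Math. J.} {\bf 30}, 121--127 (1967)
\bibitem{pe} M. Petrache, Decorrelation as an avatar of convexity, arXiv:1507.00782 (2015)
\bibitem{ps} M. Petrache, S. Serfaty, Next order asymptotics and renormalized energy for Riesz interactions, {\it J. Inst. Math. Jussieu} {\bf 16}, 501--569 (2017)
\bibitem{pr} L. Pronzato, Performance analysis of greedy algorithms for minimising a Maximum Mean Discrepancy, arXiv:2101.07564 (2021)
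\bibitem{st} E. B. Saff, V. Totik, Logarithmic Potentials with External Fields, Springer-Verlag (1997)
\bibitem{w} S. Y. Wu, A cutting plane approach to solving quadratic infinite programs on measure spaces, {\it J. Global Optim.} {\bf 21}, 67--87 (2001)

\end{thebibliography}
\end{document}
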